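# Zeroth-order Biased Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller who chooses each step of a random walk with probability $\varepsilon$ can make the walk visit a target more often. Azar, Broder, Karlin, Linial and Phillips conjectured that, on every graph, a stationary probability $p$ can be raised to $p^{1-\varepsilon}$. Haslegrave, Sauerwald and Sylvester found exceptions and amended the conjecture to $p^{1-\varepsilon+o(1)}$ as $p\to0$. We prove the amended conjecture for all graphs, with the bound $2^{-\varepsilon}p^{1-\varepsilon}$, whose constant is optimal. We also prove the original conjecture whenever $p^{1-\varepsilon}$ is below an absolute constant, and determine the worst-case order of the boost for every $\varepsilon$. For $\varepsilon<1/2$ this order is $p^{\alpha}$, with an explicit exponent $\alpha\le1-2\varepsilon$ that behaves like $1-3.59\varepsilon$ for small $\varepsilon$. The controller resembles zeroth-order deterministic policy gradient: it weights a random one-step perturbation by a two-point difference of random-horizon values.

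## 1 Introduction

Random walks are a basic tool for sampling, searching and exploring graphs, and their analysis usually presumes perfect randomness. To measure the effect of an imperfect source, Azar *et al.* [1] introduced the *$\varepsilon$-biased random walk*. At each step, the walk moves to a uniformly random neighbor with probability $1-\varepsilon$, and otherwise a controller chooses the neighbor. On $d$-regular graphs, they showed that a stationary probability $p$ can be raised to $p^{1-c\varepsilon}$, where $c>0$ depends on $d$. They conjectured that $p^{1-\varepsilon}$ is attainable on every graph.

Haslegrave, Sauerwald and Sylvester [2] proved the analogous statement for finite-horizon events and time-dependent controllers. They also observed that the conjecture on stationary probabilities fails as stated, proposed the amended bound $p^{1-\varepsilon+o(1)}$, and confirmed it for a broad class of graphs. Their passage from a finite horizon to stationarity loses a factor of the order of the mixing time, which can be polynomial in $1/p$. Later work studies cover times of biased walks on expanders [3]. To our knowledge, the amended conjecture has remained open.

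We settle it by reweighting edges with a random-horizon value function, a notion used in reinforcement learning. Kumar, Kalogerias, Pappas and Ribeiro [4] improve a policy without differentiating its value function. They perturb only the first action at random, compare the two resulting values over a geometric horizon, and weight the perturbation by the difference. Our reweighting gives a similar rule on a graph. The perturbation is one step of the walk, and the horizon is the waiting time for the controller's next turn. Our rule differs in two ways: only positive differences count, and the rollouts may decline unfavorable moves. The resulting *two-point controller* has three useful properties.

- It adapts to the local geometry. When few neighbors are better than the current vertex, it concentrates its whole bias on them, however large the degree.
- The controlled walk is reversible, so its stationary distribution is explicit and no mixing estimate is needed.
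- Its performance on all graphs is governed by one inequality in two real variables.

**Table 1: Stationary probability attainable from $p$.** The last three rows give the exact worst-case order as $p\to0$.

| Setting | Guarantee | Source |
|---|---|---|
| $d$-regular graphs | $p^{1-c(d)\varepsilon}$ | [1] |
| All graphs | $\Omega(p^{1-\varepsilon}/t_{\rm mix})$ | [2] |
| All graphs | $2^{-\varepsilon}p^{1-\varepsilon}$, optimal constant | Theorem 2 |
| All graphs, $\varepsilon<1/2$ | $\Theta_\varepsilon(p^{\alpha(\varepsilon)})$ | Theorem 3 |
| All graphs, $\varepsilon=1/2$ | $\Theta\big(\log\log(1/p)/\log(1/p)\big)$ | Theorem 3 |
| All graphs, $\varepsilon>1/2$ | $1-1/(2\varepsilon)+o(1)$ | Theorem 3 |

Table 1 summarizes the results. Our guarantees hold for arbitrary target sets in arbitrary finite irreducible reversible chains, while the matching examples are single vertices in simple graphs. The last row is an elementary drift bound, included for completeness.

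Realizing a bias by reweighting edges is due to [1], where the weights decay geometrically with the distance to the target. The equation defining our weights is a discounted relative of the graph eikonal equation with exponent one [5, 6]. Our contributions are the use of these weights for control and the comparison theorem that analyzes them.

## 2 Biased Random Walks

Let $P$ be a transition matrix on a finite set $V$. Fix $\varepsilon\in(0,1)$ and write $\gamma:=1-\varepsilon$. Logarithms are natural, and $t_+:=\max\{t,0\}$.

**Assumption 1 (Reversibility).** There are symmetric weights $c(x,y)\ge0$, whose positive entries form a connected graph on $V$, such that $P(x,y)=c(x,y)/c(x)$, where $c(x):=\sum_yc(x,y)>0$. Loops are allowed.

Simple random walk corresponds to unit weights on the edges. The stationary distribution is $\pi(x)=c(x)/M$, where $M:=\sum_xc(x)$. We fix a nonempty target $S\subseteq V$ and write $p:=\pi(S)=c(S)/M$.

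**Assumption 2 (Local Control).** A controller is a stochastic matrix $B$ such that $B(x,y)>0$ only if $c(x,y)>0$.

The biased walk has transition matrix
$$P_B:=\gamma P+\varepsilon B .$$
It is irreducible, so it has a unique stationary distribution $\pi_B$. We study
$$\pi^*(S):=\max_B\pi_B(S).$$

The maximum is attained by a deterministic controller. Indeed, by the Markov chain tree theorem, $\pi_B(S)$ is a ratio of affine functions of any one row of $B$, with positive denominator. Each row can therefore be replaced in turn by a point mass without loss.

For simple random walk and a single target vertex, the two conjectures are as follows.

- *Original conjecture* [1]: $\pi^*(S)\ge p^{1-\varepsilon}$.
- *Amended conjecture* [2]: $\pi^*(S)\ge p^{1-\varepsilon+\delta}$, where $\delta\to0$ as $p\to0$.

Some amendment is necessary, since a vertex without a loop never has stationary probability above $1/2$. Assumption 1 cannot simply be dropped either: on a directed cycle, the controller has no choices.

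To describe the best possible guarantee, let $W_\varepsilon(p)$ be the infimum of $\pi^*(S)$ over all chains satisfying Assumption 1 and all targets with $\pi(S)\ge p$.

## 3 Random-Horizon Values and the Two-point Controller

Consider an auxiliary rollout in which a walker is repeatedly offered a move drawn from $P$, and may accept or decline it. The number of offers is geometric, with probability $\gamma^t$ of being at least $t$. The best probability $Q(x)$ of reaching $S$ from $x$ satisfies
$$Q(x)=1\quad(x\in S),\qquad Q(x)=\gamma\sum_yP(x,y)\max\{Q(x),Q(y)\}\quad(x\notin S).\tag{1}$$
We take (1) as the definition of $Q$.

**Lemma 1.** *Equation (1) has a unique solution in $[0,1]^V$, and this solution is strictly positive.*

The quantity $Q(y)-Q(x)$ compares two rollouts, one starting with the perturbation $x\to y$ and one without it. Algorithm 1 uses this difference to reweight the perturbation.

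> **Algorithm 1: Two-point Controller**
>
> **Input:** $P$, $S$, $\varepsilon$.
>
> 1. Solve (1) for $Q$.
> 2. For $x\in S$, set $B(x,\cdot)=P(x,\cdot)$.
> 3. For $x\notin S$, set
> $$B(x,y)=\frac{\gamma}{\varepsilon}\,P(x,y)\,\frac{\big(Q(y)-Q(x)\big)_+}{Q(x)} .$$

Matching the discount factor to the control rate makes these rows sum to one. It also gives a formula for the stationary probability.

**Lemma 2.** *The output $B$ of Algorithm 1 is a controller, and $P_B$ is the reversible walk with weights $\tilde c(x,y):=c(x,y)\max\{Q(x),Q(y)\}$. Moreover,*
$$\frac1{\pi_B(S)}=\frac1{c(S)}\sum_{x,y}c(x,y)\max\{Q(x),Q(y)\}.\tag{2}$$

Sums over $x,y$ are over ordered pairs. All proofs are given in the supplementary material.

## 4 Stationary Analysis

To see what bound to expect for (2), consider a tree rooted at the target. Take an edge of weight one whose lower endpoint has child edges of total weight $g$. If the controller always moves towards the root, the odds of stepping away from it drop from $g$ to
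$$\Gamma(g):=\frac{\gamma g}{1+\varepsilon g}.$$
Count each edge in both directions. If the edges below have total weight $gR$, then including the top edge gives $2+gR$. This suggests an induction along the tree.

We call $\Psi:[0,\infty)\to[0,\infty)$ a *majorant* if it is concave and
$$\Psi(2+gR)\ \ge\ 2+\Gamma(g)\,\Psi(R)\qquad\text{for all }g\ge0,\ R\ge2.\tag{3}$$
Being concave and nonnegative on $[0,\infty)$, a majorant is nondecreasing. Our first theorem shows that this induction step for trees controls every graph.

**Theorem 1.** *Under Assumptions 1 and 2, the controller of Algorithm 1 satisfies*
$$1/\pi_B(S)\le\Psi(1/p)$$
*for every majorant $\Psi$.*

It remains to find majorants. For $b\in[0,1]$, with $0\log0=0$, define
$$F(b):=-b\log b-(1-b)\log(1-b)+b\log\varepsilon-\log(1-\varepsilon).$$
If $\varepsilon<1/2$, then $F$ is concave with $F(0)>0>F(1)$, so it has a unique zero $\beta\in(0,1)$. We set
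$$\alpha=\alpha(\varepsilon):=1-\beta .$$

**Lemma 3.** *Each of the following is a majorant.*

1. *For every $\varepsilon$, the function equal to $R$ on $[0,2]$ and to $1+(R-1)^\gamma$ on $[2,\infty)$.*
2. *For every $b\in(0,1]$ with $F(b)\ge0$, the function $\int_0^R\big(\frac{10}{8+u}\big)^b\,du$. If $\varepsilon\le1/2$, the choice $b=2\varepsilon$ is allowed.*
3. *For $\varepsilon=1/2$, the inverse of the piecewise linear function $\rho$ with knots at the even integers, defined by $\rho(z)=z$ on $[0,6]$ and $\rho(2k)=6\,(k-2)!$ for $k\ge3$.*
4. *For $\varepsilon>1/2$, the constant $2\varepsilon/(2\varepsilon-1)$.*

We can now settle the conjectures.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\pi^*(S)\ \ge\ \frac{p^{1-\varepsilon}}{p^{1-\varepsilon}+(1-p)^{1-\varepsilon}}\ \ge\ 2^{-\varepsilon}p^{1-\varepsilon}.\tag{4}$$
*For every $\varepsilon$, both inequalities are equalities at the center of a star. Furthermore, if $p^{1-\varepsilon}\le1/4000$, then $\pi^*(S)\ge p^{1-\varepsilon}$.*

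The amended conjecture follows with $\delta=\varepsilon\log2/\log(1/p)$. The first inequality in (4) says that the original conjecture holds without exception once probabilities are replaced by odds.

For small $p$, the controller can do polynomially better than conjectured.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

1. *If $\varepsilon<1/2$, there is $C_\varepsilon<\infty$ such that, for all $p\in(0,1]$,*
$$\frac{\alpha}{10}\,p^{\alpha}\le W_\varepsilon(p)\le C_\varepsilon\,p^{\alpha}.$$
2. *If $\varepsilon=1/2$, then $W_\varepsilon(p)=\Theta\big(\log\log(1/p)/\log(1/p)\big)$ as $p\to0$.*
3. *If $\varepsilon>1/2$, then $W_\varepsilon(p)\ge1-1/(2\varepsilon)$, and $W_\varepsilon(p)$ tends to this value as $p\to0$.*

*Algorithm 1 achieves all the lower bounds. For small $p$, the upper bounds are witnessed by single vertices in simple graphs.*

Combining Theorem 1 with the spanning tree argument of Aleliunas *et al.* [7] also bounds exploration times. Here the controller may change $B$ according to the history, as in [2].

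**Corollary 1.** *Let $G$ be a connected simple graph with $n\ge2$ vertices and $m$ edges, and let $\Psi$ be a majorant. A controller can reach a vertex at distance $D$ in expected time at most $D\,(\Psi(2m)-1)$, and can visit all vertices in expected time at most $2(n-1)(\Psi(2m)-1)$. In particular, the optimal cover time is $O_\varepsilon(nm^{\alpha})$ for $\varepsilon<1/2$.*

## 5 Extremal Examples

### 5.1 Problem Setting: Layered Graphs

For $g>1$ and an integer $n\ge2$, let $G(g,n)$ have layers $L_0,\dots,L_n$ of sizes $\ell_k:=\lceil g^{k/2}\rceil$. Join every two vertices in consecutive layers. The target is the unique vertex $v\in L_0$. For $1\le k<n$, the ratio of outward to inward edges at a vertex of $L_k$ is $g_k:=\ell_{k+1}/\ell_{k-1}$.

### 5.2 Results

**Lemma 4.** *On $G(g,n)$ we have $1/\pi(v)\le8g^n/(g-1)$, and every controller satisfies*
$$\frac1{\pi_B(v)}\ \ge\ 2\sum_{k=0}^{n-1}\prod_{j=1}^k\Gamma(g_j).$$

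Thus control can reduce the growth rate from about $g$ to about $\Gamma(g)$, and no further. For $\varepsilon<1/2$, the least favorable rate is
$$g_*:=\frac{\beta}{\varepsilon(1-\beta)},\qquad\text{for which}\quad\Gamma(g_*)=g_*^{\alpha}.$$
For example, $\varepsilon=1/4$ gives $g_*=8$ and $\Gamma(g_*)=2$. The true exponent is then $1/3$, whereas the conjectured one is $3/4$.

As $\varepsilon\to0$, we have $F(t\varepsilon)/\varepsilon\to1+t-t\log t$ for each fixed $t>0$. Hence $\alpha=1-t_*\varepsilon+o(\varepsilon)$, where $t_*\approx3.591$ solves $t(\log t-1)=1$.

These graphs also show why fixed geometric weights cannot prove the conjecture. Multiplying the edges at distance $k$ by $\gamma^k$ changes the growth rate only to $\gamma g$, and the resulting exponent $\log(\gamma g)/\log g$ tends to one as $g$ grows.

## 6 Conclusions and Future Work

Two-point differences of a random-horizon value function give a controller whose guarantee depends on neither degrees nor mixing times. This proves the amended conjecture of [2], proves the original conjecture of [1] whenever its target value is below an absolute constant, and identifies the worst-case order for every control rate. We have not optimized the threshold $1/4000$ or the constants in Theorem 3. Algorithm 1 uses the whole graph, and it would be interesting to know how much of its guarantee survives when $Q$ must be estimated from few local samples.

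# Supplementary Material

## A Proof of Lemma 1

The right-hand side of (1) maps the set of functions $V\to[0,1]$ that equal one on $S$ into itself. It is a $\gamma$-contraction in the maximum norm, so it has a unique fixed point.

For $x\notin S$ and any $y$, equation (1) gives $Q(x)\ge\gamma P(x,y)Q(y)$. Applying this along a path from $x$ to $S$ shows that $Q(x)>0$. $\square$

## B Proof of Lemma 2

Let $x\notin S$. Subtracting $\gamma Q(x)$ from both sides of (1) gives
$$\varepsilon Q(x)=\gamma\sum_yP(x,y)\big(Q(y)-Q(x)\big)_+ .$$
Hence $B(x,\cdot)$ is a probability vector supported on the neighbors of $x$. Equation (1) also gives $\tilde c(x):=\sum_y\tilde c(x,y)=c(x)Q(x)/\gamma$. Therefore
$$P_B(x,y)=\gamma P(x,y)\,\frac{\max\{Q(x),Q(y)\}}{Q(x)}=\frac{\tilde c(x,y)}{\tilde c(x)}.$$

For $x\in S$, we have $\tilde c(x,y)=c(x,y)$ and $P_B(x,y)=P(x,y)$, so again $P_B(x,y)=\tilde c(x,y)/\tilde c(x)$. Since $\tilde c$ is symmetric, $\pi_B(x)$ is proportional to $\tilde c(x)$. Together with $\tilde c(S)=c(S)$, this proves (2). $\square$

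## C Proof of Theorem 1

Let $\lambda$ be a supergradient of $\Psi$ at $1/p$, and put $\kappa:=\Psi(1/p)-\lambda/p$. Then $\Psi(R)-\lambda R\le\kappa$ for all $R\ge0$. Taking $R=0$ shows that $\kappa\ge0$. For $b\in(0,1]$, define
$$U(b):=\max\Big\{0,\ \sup_{R\ge2}\big[b\Psi(R)-\lambda R\big]\Big\}.$$
Since $\Psi\ge0$, we have $0\le U(b)\le\kappa$. Condition (3) with $g=0$ gives $\Psi(2)\ge2$, and so
$$U(b)\ge2(b-\lambda).\tag{5}$$

**An inequality for one edge.** Let $0<a\le b\le1$ and put $g:=(\gamma b-a)/(\varepsilon a)$. We claim that
$$U(b)-g\,U(a)\ \ge\ 2(b-\lambda).\tag{6}$$
If $g\le0$ or $U(a)=0$, this follows from (5). Otherwise, $1+\varepsilon g=\gamma b/a$ gives $b\,\Gamma(g)=ga$. For every $R\ge2$, condition (3) then yields
$$U(b)\ge b\Psi(2+gR)-\lambda(2+gR)\ge2(b-\lambda)+g\big[a\Psi(R)-\lambda R\big].$$
Because $U(a)>0$, the supremum of the bracket over $R\ge2$ equals $U(a)$. This proves (6).

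**Summation over the graph.** Write $q_{xy}:=\max\{Q(x),Q(y)\}$, and define
$$D(x,y):=U(Q(x))\,\frac{Q(x)-\gamma q_{xy}}{\varepsilon Q(x)}.$$
If $a=Q(x)\le Q(y)=b$, then $D(y,x)=U(b)$ and $D(x,y)=-gU(a)$, with $g$ as above. So (6) gives
$$D(x,y)+D(y,x)\ge2(q_{xy}-\lambda)$$
for all pairs, including $x=y$. Multiplying by $c(x,y)/2$ and summing, we obtain by symmetry of $c$
$$\sum_{x,y}c(x,y)D(x,y)\ \ge\ \sum_{x,y}c(x,y)q_{xy}-\lambda M.\tag{7}$$

For $x\notin S$, equation (1) gives $\sum_yc(x,y)D(x,y)=0$. For $x\in S$, we have $D(x,y)=U(1)\le\kappa$ for every $y$. Thus the left-hand side of (7) is at most $\kappa\,c(S)$. Dividing by $c(S)$ and using (2),
$$\frac1{\pi_B(S)}\le\frac\lambda p+\kappa=\Psi(1/p).\qquad\square$$

## D Proof of Lemma 3

**Part 1.** The function is concave, since its slope drops from $1$ to $\gamma$ at $R=2$ and decreases afterwards. Put $h:=R-1\ge1$ and $s:=g/(1+g)\in[0,1)$. Then
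$$1+gR=\frac{1+sh}{1-s},\qquad\Gamma(g)=\frac{\gamma s}{1-\gamma s}.$$
After subtracting one from both sides and taking logarithms, (3) becomes
$$\gamma\log\frac{1+sh}{1-s}\ \ge\ \log\frac{1+\gamma sh^\gamma}{1-\gamma s}.\tag{8}$$

At $h=1$, this reads $\gamma\operatorname{artanh}s\ge\operatorname{artanh}(\gamma s)$. It holds because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero. The derivatives of the two sides of (8) with respect to $\log h$ are
$$\gamma\,\frac{sh}{1+sh}\qquad\text{and}\qquad\gamma\,\frac{\gamma sh^\gamma}{1+\gamma sh^\gamma}.$$
The first is at least the second, since $sh\ge\gamma sh^\gamma$. Hence (8) holds for all $h\ge1$.

**Part 2.** The integrand is decreasing, so $\Psi$ is concave. The integrand is at least one on $[0,2]$, so $\Psi(2)\ge2$. For $b<1$, the weighted arithmetic–geometric mean inequality gives
$$1+\varepsilon g\ \ge\ \Big(\frac1{1-b}\Big)^{1-b}\Big(\frac{\varepsilon g}b\Big)^b=\gamma e^{F(b)}g^b\ \ge\ \gamma g^b.\tag{9}$$
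For $b=1$, the conclusion $1+\varepsilon g\ge\gamma g^b$ also holds, because $F(1)\ge0$ means $\varepsilon\ge\gamma$.

Taking $g=4$ and using $1+4\varepsilon\le\gamma^{-4}$ gives $4^b\le\gamma^{-5}$. Since $(5/4)^5<4$, it follows that $(5/4)^b\le1/\gamma$. Hence, for all $u,g\ge0$,
$$\Big(\frac{10+gu}{8+u}\Big)^b\le\max\{5/4,\,g\}^b\le\frac{1+\varepsilon g}\gamma .$$
Consequently,
$$\Psi(2+gR)-\Psi(2)=g\int_0^R\Big(\frac{10}{10+gu}\Big)^bdu\ \ge\ \Gamma(g)\Psi(R),$$
which proves (3).

It remains to check the choice $b=2\varepsilon$. For $\varepsilon<1/2$,
$$F(2\varepsilon)=-(1-2\varepsilon)\log(1-2\varepsilon)-2\varepsilon\log(2\gamma)-(1-2\varepsilon)\log\gamma\ \ge\ 0,$$
because $-\log(1-2\varepsilon)\ge2\varepsilon$ and $\log(2\gamma)\le1-2\varepsilon$. For $\varepsilon=1/2$, we have $F(1)=0$.

**Part 3.** The function $\rho$ is increasing and convex, so its inverse is concave. For $k\ge2$,
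$$\rho(2k+2)\le k\rho(2k),\qquad\rho(2k+4)=k\rho(2k+2).$$
Interpolating on $[2k,2k+2]$, where $k\le z-2$, gives
$$\rho(z+2)\le(z-2)\rho(z)\qquad(z\ge4).\tag{10}$$

Here $\Gamma(g)=g/(2+g)$. With $z:=\Psi(R)$ and $z':=2+gz/(2+g)$, condition (3) is equivalent to $\rho(z')\le2+g\rho(z)$. There are four cases.

- If $z\le4$, then $z'\le6$, so $\rho(z')=z'\le2+gz=2+g\rho(z)$.
- If $z>4$ and $g\le1$, then $z'=2+t(z-2)$ with $t=\frac{gz}{(2+g)(z-2)}\le g\le1$. Convexity gives $\rho(z')\le2(1-t)+t\rho(z)\le2+g\rho(z)$.
- If $z>4$ and $1<g\le z-2$, then $z'\le z$, so $\rho(z')\le\rho(z)\le g\rho(z)$.
- If $z>4$ and $g>z-2$, then $z'\le z+2$, and (10) gives $\rho(z')\le g\rho(z)$.

**Part 4.** We have $\Gamma(g)\le\gamma/\varepsilon$, and the constant $K=2\varepsilon/(2\varepsilon-1)$ satisfies $K=2+(\gamma/\varepsilon)K$. $\square$

## E Proof of Theorem 2

Write $R:=1/p$. If $p\le1/2$, Theorem 1 and Lemma 3(1) give
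$$1/\pi^*(S)\le1+(R-1)^\gamma.$$
If $p>1/2$, they give $1/\pi^*(S)\le R$, and $R\le1+(R-1)^\gamma$ because $0\le R-1<1$. This proves the first inequality in (4). The second follows from $p^\gamma+(1-p)^\gamma\le2^{\varepsilon}$, which holds by concavity. The center of a star is visited at every other step under any controller, so there $p=\pi^*(S)=1/2$ and equality holds throughout.

Now suppose that $X:=R^\gamma\ge4000$, so that also $R\ge4000$. We must show that $1/\pi^*(S)\le X$.

**Case $\varepsilon\le1/2$.** Use Lemma 3(2) with $b=2\varepsilon$. By Jensen's inequality,
$$\frac1{\pi^*(S)}\le\int_0^R\Big(\frac{10}{8+u}\Big)^{2\varepsilon}du\le R\,\Big(\frac{10\log(1+R/8)}R\Big)^{2\varepsilon}.\tag{11}$$
We have $10\log(1+R/8)\le\sqrt R$ for all $R\ge4000$. Indeed, at $R=4000$ the left side is below $63$ and the right side is above $63$, and from there on the left side has the smaller derivative. So (11) is at most $R^{1-\varepsilon}=X$.

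**Case $1/2<\varepsilon\le2/3$.** The controller can imitate any controller $B$ of rate $1/2$ by using $\frac1{2\varepsilon}B+(1-\frac1{2\varepsilon})P$. By (11) at rate $1/2$, and since $R\le X^3$,
$$1/\pi^*(S)\le10\log(1+R/8)\le30\log X\le X.$$

**Case $\varepsilon>2/3$.** Lemma 3(4) gives $1/\pi^*(S)\le4\le X$. $\square$

## F Proof of Lemma 4

Since $g^{k/2}\le\ell_k\le2g^{k/2}$,
$$\frac1{\pi(v)}=\frac2{\ell_1}\sum_{k=1}^n\ell_{k-1}\ell_k\le8\sum_{k=1}^ng^{k-1}\le\frac{8g^n}{g-1}.$$

Fix a controller, and let $f_k$ be the stationary probability of a transition from $L_{k-1}$ to $L_k$. By balance across the cut between these layers, $f_k$ is also the probability of a transition from $L_k$ to $L_{k-1}$. Hence $f_1=\pi_B(v)$ and $2\sum_{k=1}^nf_k=1$.

At any vertex of $L_k$ with $1\le k<n$, the outward probability is at least $\gamma g_k/(1+g_k)$, and the inward probability is at most $(1+\varepsilon g_k)/(1+g_k)$. Therefore $f_{k+1}\ge\Gamma(g_k)f_k$. Iterating and summing proves the claim. $\square$

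## G Proof of Theorem 3

**Lower bounds.** Majorants are nondecreasing, so Theorem 1 gives $W_\varepsilon(p)\ge1/\Psi(1/p)$.

- For $\varepsilon<1/2$, Lemma 3(2) with $b=\beta$ gives $\Psi(R)\le10^\beta\int_0^Ru^{-\beta}du\le10R^\alpha/\alpha$.
- For $\varepsilon=1/2$, Lemma 3(3) gives $\Psi(R)\le2k$ whenever $k\ge3$ and $6(k-2)!\ge R$. Hence $\Psi(R)=O(\log R/\log\log R)$.
- For $\varepsilon>1/2$, Lemma 3(4) gives $1/\Psi=1-1/(2\varepsilon)$.

**Upper bound for $\varepsilon<1/2$.** Take $g=g_*=\beta/(\varepsilon(1-\beta))$. Both inequalities in (9) are then equalities for $b=\beta$. Thus $g^\beta=(1+\varepsilon g)/\gamma>1$, which shows that $g>1$ and $\Gamma(g)=g^\alpha$.

In $G(g,n)$ we have $g_j\ge g/(1+g^{-(j-1)/2})$. The function $\Gamma$ is increasing, and $\Gamma(g/t)\ge\Gamma(g)/t$ for $t\ge1$. Keeping only the last term in Lemma 4 gives
$$\pi^*(v)\le A\,g^{-\alpha(n-1)},\qquad A:=\prod_{i\ge0}\big(1+g^{-i/2}\big)<\infty .$$
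For small $p$, let $n$ be the largest integer with $8g^n/(g-1)\le1/p$. Then $\pi(v)\ge p$ and $g^{n+1}>(g-1)/(8p)$. It follows that $W_\varepsilon(p)\le C_\varepsilon p^\alpha$. Enlarging $C_\varepsilon$ covers the remaining values of $p$.

**Upper bounds for $\varepsilon\ge1/2$.** Take $g=n^2$ with $n\ge4$. Then $\ell_k=n^k$, every $g_j$ equals $n^2$, and Lemma 4 gives $1/\pi(v)\le n^{2n}$. For small $p$, choose the largest $n$ with $n^{2n}\le1/p$. Then $\pi(v)\ge p$ and
$$n=\Theta\big(\log(1/p)/\log\log(1/p)\big).$$

If $\varepsilon=1/2$, then $\Gamma(n^2)^k\ge1-2k/n^2\ge1/2$ for $k<n$. Lemma 4 gives $\pi^*(v)\le1/n$.

If $\varepsilon>1/2$, then $\Gamma(n^2)$ increases to $\gamma/\varepsilon<1$. The bound in Lemma 4 therefore tends to $2/(1-\gamma/\varepsilon)=2\varepsilon/(2\varepsilon-1)$, which matches the lower bound. $\square$

## H Proof of Corollary 1

Fix an edge $uv$. Replace it by an edge from $u$ to a new leaf $v'$, and keep the connected component of $u$. This graph has at most $m$ edges, so $v'$ has stationary probability at least $1/(2m)$.

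By Theorem 1 and Kac's return time formula, some controller makes the expected return time to $v'$ at most $\Psi(2m)$. The first step from $v'$ leads to $u$, so the expected time from $u$ to $v'$ is at most $\Psi(2m)-1$.

Now identify $v'$ with $v$. Until its first visit to $\{v,v'\}$, this walk is an $\varepsilon$-biased walk on $G$. So a controller on $G$ can move from $u$ to $v$ in expected time at most $\Psi(2m)-1$.

Apply this successively to the $D$ edges of a shortest path, or to the $2(n-1)$ steps of a tour of a spanning tree. The final assertion follows from Lemma 3(2) with $b=\beta$. $\square$
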